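# Locality Sensitive Hashing Fails in a Uniformly Convex Space: Expanders of Large Girth Are Not Super-Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear value iteration via locality sensitive hashing (LSH) needs hash families for maximum inner product search (Max-IP) at approximation factors close to one. We show that a normed space has such families, with a collision gap independent of the dimension, if and only if it is uniformly curved in the sense of Pisier. Our main result is that uniform convexity does not imply this condition. For every $\delta>0$, we construct a uniformly convex Banach space that satisfies the parallelogram law up to a factor $1+\delta$ and coarsely contains every sequence of bounded-degree graphs whose girth tends to infinity. Hence expanders can embed coarsely into a uniformly convex space, and neither Ramanujan graphs nor random regular graphs are super-expanders. This answers questions discussed by Pisier and by Mendel and Naor. The embedding is quantitative: up to the exponent, it matches Naor's $O(\log d)$ bound for arbitrary $d$-dimensional norms.

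## 1 Introduction

Value iteration spends most of its time searching for greedy actions. Shrivastava, Song and Xu [SSX21] treat this search as a Max-IP problem and solve it with LSH. Search errors accumulate over the iterations, so their approximation factor must approach one. They measure features and weights in the Euclidean norm. Their closing discussion regards the passage to other norms as straightforward and asks about more general similarity functions.

The case of other norms is already a substantial problem. Suppose that features lie in the unit ball of a space $X$ and weights lie in the dual unit ball.

> *For which $X$ does Max-IP admit dimension-free LSH at every approximation factor?*

A natural guess is the class of spaces with an equivalent uniformly convex norm, since this is the geometry behind dimension-free online learning of linear functions [SST11]. The obstruction to hashing is an expander whose edges are short and whose typical pairs are far apart. The guess thus leads to a long-standing question in metric geometry [Pis10, MN14].

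> *Can a sequence of expanders embed coarsely into a uniformly convex space?*

An example must overcome three difficulties. (1) Some expanders provably embed into no such space, so the construction must use more than expansion. (2) Uniformly convex lattices, Schatten classes and interpolation spaces with a Hilbert endpoint contain no expanders. (3) Uniform convexity constrains all linear combinations of the embedded vertices, including combinations spread over the whole graph.

In this work, we answer both questions. The hashable spaces are exactly the uniformly curved ones. Expanders of large girth do embed into a uniformly convex space, and this space is hashable at no approximation factor.

## 2 Related Work

**Hashing in general norms.** LSH was introduced in [IM98] and adapted to Max-IP in [SL14]. Asymmetric hashing is related to factorization norms in [NMS14], and communication complexity is related to them in [LS09]. The communication cost of inner products in symmetric norms is studied in [ABF23]. For near neighbor search, [ANNRW18] obtains data-dependent partitions from Poincaré inequalities for expanders. See [KP26] for recent work on $\ell_p$.

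**Expanders in Banach spaces.** Expanders do not embed coarsely into $\ell_p$ for $p<\infty$ [Mat97], into spaces whose unit ball embeds uniformly into Hilbert space [Oza04], or into uniformly curved spaces [Pis10]. The uniformly convex case gained importance through its role in the coarse Novikov conjecture [KY06]. Lafforgue [Laf08] and Mendel and Naor [MN14] constructed *super-expanders*, which embed into no uniformly convex space. To our knowledge, it has remained open whether every expander is a super-expander, and whether every uniformly convex space is uniformly curved.

The closest embedding results are of a different kind. Expanders of large girth embed into a CAT(0) space [Kon12], and they have fibred, that is local, coarse embeddings into Hilbert space [CWY13].

**Sources of the tools.** The resolvent of the parent map on a tree comes from the uniformly bounded representations of Pytlik and Szwarc [PS86]. Norms built from truncated Taylor series appear in [Roc96]. Our gluing step is in the spirit of twisted sums [ELP75, KP79]. Our convexification is a quantitative form of an argument of Kalton [Kal78], carried out with Maurey's sampling method. The characterization of hashable spaces uses duality as in [Pis10, LS09].

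## 3 Background

### 3.1 Locality Sensitive Hashing

Banach spaces are real unless stated otherwise. We write $B_X$ for the unit ball of $X$.

**Definition 3.1 (Hashable space).** Let $c,\tau\in(0,1)$. A space $X$ is *$(c,\tau)$-hashable* if there are $p_1>p_2$ with the following property. For all finite $Y\subset B_X$ and $Z\subset B_{X^*}$, there is a random pair of maps $h:Z\to\mathbb N$ and $g:Y\to\mathbb N$ such that

- $\Pr[h(q)=g(y)]\ge p_1$ whenever $\langle q,y\rangle\ge\tau$;
- $\Pr[h(q)=g(y)]\le p_2$ whenever $\langle q,y\rangle\le c\tau$.

The maps may depend on $Y$ and $Z$, but $p_1$ and $p_2$ may not.

### 3.2 Banach Spaces and Expanders

A space is *uniformly convex* if $\|x_n-y_n\|\to0$ whenever $x_n,y_n$ are unit vectors with $\|x_n+y_n\|\to2$.

**Definition 3.2 (Uniformly curved space [Pis10]).** For a finite real matrix $T$, let $\|T\|$ be its spectral norm and $|T|$ its entrywise absolute value. Put
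$$\Delta_X(\epsilon)=\sup\big\{\|T\otimes \mathrm{Id}_X\|_{\ell_2(X)\to\ell_2(X)}:\ \|T\|\le\epsilon,\ \||T|\|\le1\big\}.$$
The space $X$ is *uniformly curved* if $\Delta_X(\epsilon)\to0$ as $\epsilon\to0$.

Examples include $\ell_p$ and the Schatten $p$-classes for $1<p<\infty$.

**Definition 3.3 (Coarse embedding, super-expander).** Finite connected graphs $G_n$ *embed coarsely* into $X$ if there are maps $f_n$ and one function $\alpha$ with $\alpha(t)\to\infty$ such that
$$\alpha(\mathrm{dist}(u,v))\le\|f_n(u)-f_n(v)\|\le\mathrm{dist}(u,v).$$
For $G=(V,E)$, let $\Gamma(G,X)$ be the least $\Gamma$ such that every $f:V\to X$ satisfies
$$\mathbb E_{u,v\in V}\|f(u)-f(v)\|^2\le\Gamma^2\,\mathbb E_{\{u,v\}\in E}\|f(u)-f(v)\|^2 .$$
A sequence of growing graphs of bounded degree is a *super-expander* if $\sup_n\Gamma(G_n,X)<\infty$ for every uniformly convex $X$.

## 4 Our Results

Table 1 places the main result among the known bounds.

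| Space $X$ | Statement | $\Gamma(G,X)$ for expanders $G$ |
|---|---|---|
| $\ell_p$, $p<\infty$ | [Mat97] | $O_p(1)$ |
| Uniformly curved | [Pis10] | $O_X(1)$ |
| Uniformly convex, specially constructed $G$ | [Laf08, MN14] | $O_X(1)$ |
| Any norm of dimension $d$ | [Nao17] | $O(\log d)$ |
| Subspaces of dimension at most $d$ of one uniformly convex space | Corollary D.2 | $(\log d)^{\Omega(1)}$ for Ramanujan graphs of logarithmic girth |

*Table 1: Comparison with previous results. The degree and spectral gap are constants.*

### 4.1 Expanders in a Uniformly Convex Space

**Theorem 4.1 (Main result, an informal version of Theorem D.1 and Corollary D.2).** For every $\delta\in(0,1)$, there is a uniformly convex Banach space $X$ satisfying
$$\|x+y\|^2+\|x-y\|^2\le2(1+\delta)(\|x\|^2+\|y\|^2)\tag{1}$$
into which every sequence of connected graphs of bounded degree and girth tending to infinity embeds coarsely. No sequence of bounded-degree graphs with few short cycles is a super-expander.

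Together with [Oza04], this shows that the unit ball of a uniformly convex space need not embed uniformly into Hilbert space.

### 4.2 Hashing for Max-IP

**Theorem 4.2 (An informal version of Theorems E.1 and E.2).** A Banach space is $(c,\tau)$-hashable for all $c,\tau\in(0,1)$ if and only if it is uniformly curved. The space of Theorem 4.1 is not $(c,\tau)$-hashable for any $c,\tau\in(0,1)$. In particular, it is uniformly convex but not uniformly curved.

## 5 Our Techniques

A graph of large girth looks locally like a tree, and trees embed coarsely into Hilbert space. To obtain one norm from these local embeddings, we must address three issues.

- How can a tree embedding have finite range and still be almost independent of the root?
- How can local norms control a vector spread over the whole graph?
- How do we recover the triangle inequality?

### 5.1 Replace a Real Number by a Nilpotent Matrix

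Let $P$ move each vertex of a tree one step toward a fixed end. For real $z\in(0,1)$, the map $e_u\mapsto\sum_t z^te_{P^tu}$ induces a Hilbert norm that does not depend on the end. When $z$ is close to one, edges are short compared with distant pairs. However, the sum has infinite range.

For complex $z$ in a thin region around $[0,1)$, changing the end distorts this norm by a factor close to one. We map the unit disk conformally onto that region and truncate Taylor series. This replaces $z$ by a nilpotent matrix. The sum becomes finite, and the distortion bound survives.

### 5.2 Make Every Vector Nearly Sparse

Finite range bounds the local norms by a multiple of $\|x\|_2$. We add $\|x\|_p$, with $p$ slightly below $2$. This adds only a constant to the distances between vertices. Relative to $\|x\|_p$, all but the largest few coordinates of $x$ are negligible in $\ell_2$. Hence any bounded number of vectors can be measured in one common local norm.

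### 5.3 Convexify by Sampling

An average of many vectors is close to the average of a small random sample of them. The sample shares a local norm. Consequently, convexification changes our function by a factor close to one.

## 6 Future Data Structure Design

Our negative result concerns hash families whose collision gap is independent of the dimension. It is not a lower bound for arbitrary data structures, which may spend time polynomial in the dimension. Whether they can achieve sublinear Max-IP in every uniformly convex space remains open. Our characterization gives existence of hash families, without a bound on their evaluation time. We also do not determine the best exponent in the last row of Table 1.

---

**Roadmap.** Section A lists standard facts. Section B treats trees. Section C constructs a norm from a graph of large girth. Section D proves the embedding theorem. Section E proves the results on hashing.

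## A Preliminaries

A map $P$ on vertices acts linearly on finitely supported functions by $Pe_u=e_{P(u)}$. We write $x_S$ for the restriction of $x$ to $S$, extended by zero. Vectors in $\mathbb C^L$ carry the Euclidean norm. We write $\mathbb D$ for the open unit disk and $H^2$ for its Hardy space.

**Fact A.1 (Consequence of Clarkson's inequality).** For $1<p\le2$,
$$\|x+y\|_p^2+\|x-y\|_p^2\le2^{2/p}(\|x\|_p^2+\|y\|_p^2).$$

**Fact A.2 (James and Enflo [Jam64, Enf72]).** Suppose a Banach space has a constant $b<2$ such that $\min(\|x+y\|,\|x-y\|)\le b$ for all unit vectors $x,y$. Then it has an equivalent uniformly convex norm.

**Fact A.3 ([LPS88]).** There are infinitely many connected $6$-regular graphs, on $n$ vertices and of girth $\Omega(\log n)$, whose random walk matrix has norm at most $3/4$ on functions of mean zero.

**Fact A.4 (Grothendieck factorization).** For a real matrix $W$, let $\|W\|_{\infty\to1}$ be the maximum of $a^\top Wb$ over sign vectors. There are probability vectors $\mu',\nu'$ such that, for all real $a,b$,
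$$|a^\top Wb|\le2\|W\|_{\infty\to1}\Big(\sum_i\mu_i'a_i^2\Big)^{1/2}\Big(\sum_j\nu_j'b_j^2\Big)^{1/2}.$$

## B Finite-Range Embeddings of Trees

- In Section B.1, we construct the nilpotent matrix.
- In Section B.2, we bound the effect of changing the end.

Fix $\kappa\in(0,1/4]$ and an integer $R\ge2$. Set
$$L=\lceil5(2R)^{2/\kappa}\rceil,\qquad \eta=\frac{\kappa}{16L^2}.$$

### B.1 A Nilpotent Matrix

**Lemma B.1.** There are $\Phi\in\mathbb C^{L\times L}$ with $\Phi^L=0$ and $a_0\in\mathbb C^L$ such that, with $a_t=\Phi^ta_0$:

1. $\|a_t\|\le1$ for all $t$, and $\|a_0\|^2+\sum_{t\ge0}\|a_{t+1}-a_t\|^2\le4$.
2. $|\langle a_t,a_0\rangle-e^{-t/R}|\le0.01$ for all $t\ge0$.
3. $\|(I-\bar\zeta\Phi)^{-1}(I-\zeta\Phi)\|\le1+3\kappa$ whenever $|\zeta|=1$.

*Proof.* Consider the open convex set
$$\Omega=\{s+(1-s)\xi:\ 0\le s<1,\ |\xi|<\kappa\}\subset\mathbb D.$$
A point $z=s+(1-s)\xi$ satisfies
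$$1-|z|\ge(1-s)(1-\kappa),\qquad |\mathrm{Im}\,z|\le(1-s)\kappa,\qquad |1-z|\le(1-s)(1+\kappa).$$
Therefore, on $\Omega$,
$$\frac{2|\mathrm{Im}\,z|}{1-|z|}\le3\kappa,\qquad\frac{|1-z|^2}{1-|z|^2}\le3.\tag{2}$$

Let $\varphi:\mathbb D\to\Omega$ be a Riemann map with $\varphi(0)=0$. Put $\psi=\varphi^{-1}$ and $w_0=\psi(e^{-1/R})$. For $s\in[0,1)$, the set $\Omega$ contains the disk of radius $\kappa(1-s)$ about $s$. The Schwarz–Pick lemma gives
$$\frac{|\psi'(s)|}{1-|\psi(s)|^2}\le\frac1{\kappa(1-s)}.$$
Integrating, and using $1-e^{-1/R}\ge1/(2R)$, we get $\operatorname{artanh}|w_0|\le\kappa^{-1}\ln(2R)$. Thus $1-|w_0|\ge(2R)^{-2/\kappa}$, and so $|w_0|^L\le e^{-5}<0.01$.

Let $\Pi$ be the orthogonal projection of $H^2$ onto the polynomials of degree less than $L$, which we identify with $\mathbb C^L$. For bounded holomorphic $h$, define $\mathcal T(h)f=\Pi(hf)$ on this subspace. This is multiplication modulo $w^L$. Hence $\mathcal T$ is a unital algebra homomorphism, and $\|\mathcal T(h)\|\le\sup_{\mathbb D}|h|$. Set
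$$\Phi=\mathcal T(\varphi),\qquad k(w)=\frac{\sqrt{1-|w_0|^2}}{1-\bar w_0w},\qquad a_0=\Pi k .$$
Then $\|k\|_{H^2}=1$ and $a_t=\Pi(\varphi^tk)$. Since $\varphi(0)=0$, we have $\Phi^L=0$.

**Part 1.** The bound $|\varphi|<1$ gives $\|a_t\|\le1$. Moreover,
$$\sum_{t\ge0}\|a_{t+1}-a_t\|^2\le\sum_{t\ge0}\|\varphi^t(1-\varphi)k\|_{H^2}^2\le\sup_{z\in\Omega}\frac{|1-z|^2}{1-|z|^2}\le3,$$
where the second step sums a geometric series inside the integral defining the norm, and the last step is Eq. (2).

**Part 2.** The function $k$ is the normalized reproducing kernel at $w_0$. Hence $\langle\varphi^tk,k\rangle=\varphi(w_0)^t=e^{-t/R}$. Also, $\langle a_t,a_0\rangle=\langle\varphi^tk,\Pi k\rangle$ and $\|k-\Pi k\|=|w_0|^L<0.01$.

**Part 3.** For $z\in\Omega$, we have
$$|1-\zeta z|\le|1-\zeta\bar z|+2|\mathrm{Im}\,z|,\qquad |1-\zeta\bar z|=|1-\bar\zeta z|\ge1-|z|.$$
By Eq. (2), the function $h=(1-\zeta\varphi)/(1-\bar\zeta\varphi)$ is bounded by $1+3\kappa$. The matrix in question is $\mathcal T(h)$. ∎

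### B.2 Changing the End

**Lemma B.2.** Let a tree contain a two-sided infinite path $\ell$. Let $P$ and $P'$ move every vertex one step toward the two respective ends of $\ell$. For finitely supported $x$, put
$$F(w)=\sum_{t<L}(P^tx)(w)\,a_t,\qquad F'(w)=\sum_{t<L}(P'^{\,t}x)(w)\,a_t .$$
Let $\theta>0$ satisfy $|\ln\theta(v)-\ln\theta(w)|\le4\eta$ for adjacent $v,w$. Then
$$\sum_w\theta(w)\|F'(w)\|^2\le(1+4\kappa)^2\sum_w\theta(w)\|F(w)\|^2 .$$

*Proof.* We work with finitely supported $\mathbb C^L$-valued functions. By nilpotency, $F=(I-\Phi\otimes P)^{-1}(a_0\otimes x)$, and similarly for $F'$. Hence $F'=UF$, where
$$U=(I-\Phi\otimes P')^{-1}(I-\Phi\otimes P).$$
The maps $P$ and $P'$ agree outside $\ell$. So $U$ fixes every function supported outside $\ell$.

On functions supported on $\ell\cong\mathbb Z$, the map $P$ is the shift $\sigma$, and $P'=\sigma^{-1}$. Thus $U$ preserves these functions and acts on them as a convolution
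$$U=\sum_{j=-1}^{L-1}U_j\otimes\sigma^{-j}.$$
Its Fourier symbol is the matrix in Part 3 of Lemma B.1. Therefore its unweighted norm is at most $1+3\kappa$, and each Fourier coefficient satisfies $\|U_j\|\le2$.

Conjugation by $\theta^{1/2}$ multiplies each nonzero block by a number within $e^{2\eta L}-1\le4\eta L$ of one. Hence
$$\|\theta^{1/2}U\theta^{-1/2}-U\|\le(L+1)\cdot2\cdot4\eta L\le\kappa .$$
The weighted norm of $U$ is thus at most $1+4\kappa$. ∎

## C A Norm from a Graph of Large Girth

- In Section C.1, we define local Hilbert seminorms.
- In Section C.2, we prove that they nearly agree.
- In Section C.3, we glue them into a norm.

Fix $\delta\in(0,1)$. Choose $p\in[3/2,2)$ close to $2$ and $\kappa\in(0,1/50]$ small, so that
$$\beta\Big(\frac{\gamma^2}{1-\gamma\kappa}\Big)^2\le1+\frac\delta2,\qquad\text{where }\ \beta=2^{2/p-1},\ \ \gamma=1+11\kappa.\tag{3}$$
Let $K$ be a power of two with $2\gamma K^{-1/3}\le\kappa$. These choices depend only on $\delta$.

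Given integers $D\ge3$ and $R\ge2$, take $L,\eta,a_t$ from Section B and set
$$B=(D+1)^L,\qquad m=\big\lceil(B/\kappa)^{2p/(2-p)}\big\rceil,\qquad M=(2^K+K)m,$$
$$r=L+\big\lceil\eta^{-1}\ln(5M^2B^2/\kappa^2)\big\rceil .$$
Then $r=O_\delta(L^3\ln D)$. Hence $6r<R^C\ln D$ for a constant $C=C(\delta)\ge1$.

Throughout this section, $G=(V,E)$ is finite and connected, with maximum degree at most $D$ and girth greater than $6r$.

### C.1 Local Seminorms

Form $G^+$ by attaching a separate infinite ray to each vertex of $G$. For $o\in V$, define a map $P_o$ on the vertices of $G^+$ as follows. On the ray of $o$, including $o$ itself, it moves one step outward. Every other vertex moves to a neighbor closer to $o$, with ties broken arbitrarily.

For $x\in\mathbb R^V$, nonempty $S\subset V$ and $o\in S$, define
$$F_x^o(w)=\sum_{t<L}(P_o^tx)(w)\,a_t,\qquad\pi_o^S(w)=\frac{e^{-\eta\,\mathrm{dist}(o,w)}}{\sum_{u\in S}e^{-\eta\,\mathrm{dist}(u,w)}},$$
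$$N_S(x)^2=\sum_{o\in S}\sum_{w\in G^+}\pi_o^S(w)\|F_x^o(w)\|^2 .$$
Each $N_S$ is a Hilbert seminorm on $\mathbb R^V$.

An orbit of $P_o$ never repeats a vertex, so
$$\|F_x^o(w)\|\le\bar x(w):=\sum_{u:\ \mathrm{dist}(u,w)<L}|x_u|.$$
Balls of radius $L-1$ in $G^+$ have at most $B$ vertices. By Cauchy–Schwarz,
$$\sum_w\bar x(w)^2\le B^2\|x\|_2^2,\qquad N_S(x)\le B\|x\|_2 .\tag{4}$$

**Lemma C.1.** Let $u,v\in V$ be at distance $s\ge1$, and let $S=\{u,v\}$. Then
$$N_S(e_u-e_v)^2\ge\min\{s,R\}/50,\qquad N_{\{u\}}(e_u)^2\ge R/9.$$
If $s=1$, then also $N_S(e_u-e_v)^2\le8$.

*Proof.* Let $x=e_u-e_v$. The function $F_x^u$ equals $-a_t$ at $P_u^tv$ for $0\le t<s$. It equals $a_t-a_{t+s}$ at $P_u^tu$ for $t\ge0$, and it vanishes elsewhere.

If $s=1$, Part 1 of Lemma B.1 gives $\sum_w\|F_x^u(w)\|^2\le4$. The same holds for $F_x^v$, which proves the upper bound.

By Part 2 of Lemma B.1, $\|a_t\|\ge e^{-1}-0.01\ge1/3$ for $t<R$. This gives the bound for $e_u$. The remaining bound has two cases.

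**Case $s<R$.** We have $\pi_u^S\ge(1+e^{\eta s})^{-1}\ge1/3$ everywhere. The vertices $P_u^tv$ with $t<s$ contribute at least $s/27$.

**Case $s\ge R$.** We have $\pi_u^S\ge1/2$ on the ray of $u$. For $t<R$, Part 2 gives
$$\|a_t-a_{t+s}\|\ge e^{-1}(1-e^{-1})-0.02\ge1/5 .$$
So this ray contributes at least $R/50$. ∎

### C.2 Consistency

This is the only step that uses the girth.

**Lemma C.2.** If $|S|,|S'|\le M$ and $x$ is supported on $S\cap S'$, then
$$N_{S'}(x)\le(1+4\kappa)N_S(x)+\kappa\|x\|_2 .$$

*Proof.* Fix $o\in S$ and $o'\in S'$. Put $\theta=\pi_o^S\pi_{o'}^{S'}$ and $\mathcal E=e^{-\eta(r-L)}B^2\|x\|_2^2$. Along an edge, $\ln\theta$ changes by at most $4\eta$. We claim that
$$\sum_w\theta(w)\|F_x^{o'}(w)\|^2\le(1+4\kappa)^2\sum_w\theta(w)\|F_x^o(w)\|^2+5\mathcal E.\tag{5}$$
We may assume $o\ne o'$. Call $w$ *near* if it is within distance $r$ of both $o$ and $o'$, and *far* otherwise.

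**Far vertices.** If $\bar x(w)\neq0$, then $w$ is within distance $L$ of $S\cap S'$. Both denominators in $\theta(w)$ are then at least $e^{-\eta L}$. If $w$ is also far, one factor of $\theta(w)$ is at most $e^{-\eta(r-L)}$ and the other is at most one. By Eq. (4),
$$\sum_{w\text{ far}}\theta(w)\bar x(w)^2\le\mathcal E.\tag{6}$$
This proves Eq. (5) when no vertex is near.

**Near vertices.** Suppose some vertex is near, so that $\mathrm{dist}(o,o')\le2r$. Let $\mathbb T$ be the subgraph induced by the vertices of $G$ within distance $2r$ of $o$, together with their rays. By the girth assumption, $\mathbb T$ is a tree. The rays of $o$ and $o'$, joined by the path between them, form a two-sided infinite path. Apply Lemma B.2 to the restriction of $x$ to $\mathbb T$, with $P$ directed toward the ray of $o$ and $P'$ toward the ray of $o'$. The resulting functions satisfy $\|F(w)\|,\|F'(w)\|\le\bar x(w)$.

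Let $w$ be near, and let $v$ be within distance $L\le r$ of $w$. Then $v$ is within distance $2r$ of both centers, and it lies in $\mathbb T$. If $v\in V$, its path in $\mathbb T$ to either center has length at most $4r$. A shortest path in $G$ to that center has length at most $2r$. These paths coincide, since otherwise $G$ would have a cycle of length at most $6r$. Hence $P(v)=P_o(v)$ and $P'(v)=P_{o'}(v)$. The same equalities are immediate for $v\notin V$.

It follows that $F(w)=F_x^o(w)$ and $F'(w)=F_x^{o'}(w)$ for every near $w$. Therefore
$$\begin{aligned}
\sum_w\theta\|F_x^{o'}\|^2&\le\mathcal E+\sum_{w\in\mathbb T}\theta\|F'\|^2\\
&\le\mathcal E+(1+4\kappa)^2\sum_{w\in\mathbb T}\theta\|F\|^2\\
&\le\mathcal E+(1+4\kappa)^2\Big(\mathcal E+\sum_w\theta\|F_x^o\|^2\Big),
\end{aligned}$$
where the first and third steps use Eq. (6), and the second uses Lemma B.2. This proves Eq. (5).

Now sum Eq. (5) over all pairs $(o,o')$. Each family of weights sums to one at every vertex, so
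$$N_{S'}(x)^2\le(1+4\kappa)^2N_S(x)^2+5M^2\mathcal E.$$
The choice of $r$ gives $5M^2\mathcal E\le\kappa^2\|x\|_2^2$. ∎

### C.3 Gluing

Define a norm on $\mathbb R^V$ by $\|x\|_S=(\|x\|_p^2+N_S(x)^2)^{1/2}$. By Fact A.1,
$$\|x+y\|_S^2+\|x-y\|_S^2\le2\beta(\|x\|_S^2+\|y\|_S^2).\tag{7}$$

**Definition C.3 (Cover).** A nonempty set $S\subset V$ *covers* $x$ if $|S|\le M$ and $\|x-x_S\|_2\le(\kappa/B)\|x\|_p$.

**Lemma C.4.** Any $2^K+K$ vectors have a common cover. If $S$ and $S'$ both cover $x$, then $\|x\|_{S'}\le\gamma\|x\|_S$.

*Proof.* Let $S$ contain the $m$ coordinates of $x$ that are largest in absolute value, or all coordinates if $|V|<m$. Every other coordinate has absolute value at most $m^{-1/p}\|x\|_p$. Hence
$$\|x-x_S\|_2^2\le m^{-(2-p)/p}\|x\|_p^2\le(\kappa/B)^2\|x\|_p^2 .$$
The union of these sets over $2^K+K$ vectors has size at most $M$, so it is a common cover.

For the second claim, put $y=x_{S\cap S'}$. Then $\|x-y\|_2\le2(\kappa/B)\|x\|_p$, and
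$$\begin{aligned}
N_{S'}(x)&\le N_{S'}(y)+2\kappa\|x\|_p\\
&\le(1+4\kappa)N_S(y)+3\kappa\|x\|_p\\
&\le(1+4\kappa)N_S(x)+7\kappa\|x\|_p,
\end{aligned}$$
where the first and third steps use Eq. (4), and the second uses Lemma C.2. Thus $\|x\|_{S'}\le(1+11\kappa)\|x\|_S$. ∎

**Lemma C.5.** There is a norm $\|\cdot\|$ on $\mathbb R^V$ that satisfies Eq. (1) with $\delta/2$ in place of $\delta$, and such that
$$\|x\|\le\|x\|_S\le\sqrt2\,\|x\|\qquad\text{whenever $S$ covers $x$.}$$

*Proof.* Let $Q(x)$ be the minimum of $\|x\|_S$ over the covers of $x$. Then $Q$ is absolutely homogeneous, and $\|x\|_p\le Q(x)\le(1+B)\|x\|_p$. By Lemma C.4,
$$Q(x)\le\|x\|_S\le\gamma Q(x)\qquad\text{whenever $S$ covers $x$.}\tag{8}$$
Define, over finite decompositions,
$$\|x\|=\inf\Big\{\sum_iQ(x_i):\ x=\sum_ix_i\Big\}.$$
This is a norm with $\|x\|_p\le\|x\|\le Q(x)$. In particular, $A=\sup_{x\ne0}Q(x)/\|x\|$ is finite. We show that $A\le\gamma/(1-\gamma\kappa)$.

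Let $x=\sum_ix_i$ with all $x_i\neq0$ and $\sum_iQ(x_i)=1$. Let $Z$ equal $x_i/Q(x_i)$ with probability $Q(x_i)$. Then $\mathbb EZ=x$ and $Q(Z)=1$. Let $Y$ be the average of $K$ independent copies $Z_1,\dots,Z_K$. Symmetrization with independent random signs gives
$$\mathbb E\|x-Y\|\le\frac2K\,\mathbb E\Big\|\sum_j\epsilon_jZ_j\Big\|.$$

Condition on the $Z_j$. Choose a common cover $S$ of these $K$ vectors and their $2^K$ signed sums. Splitting the sum into halves and applying Eq. (7) repeatedly, we obtain
$$\mathbb E_\epsilon\Big\|\sum_j\epsilon_jZ_j\Big\|^2\le\mathbb E_\epsilon\Big\|\sum_j\epsilon_jZ_j\Big\|_S^2\le(2\beta)^{\log_2K}\gamma^2=K^{2/p}\gamma^2 .$$
Since $p\ge3/2$, it follows that $\mathbb E\|x-Y\|\le2\gamma K^{-1/3}\le\kappa$.

Fix an outcome with $\|x-Y\|\le\kappa$, so that $Q(x-Y)\le A\kappa$. Let $S'$ be a common cover of $x$, $x-Y$ and the $Z_j$. By Eq. (8),
$$Q(x)\le\|x-Y\|_{S'}+\frac1K\sum_j\|Z_j\|_{S'}\le\gamma(A\kappa+1).$$
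The decomposition was arbitrary, so homogeneity gives $A\le\gamma(A\kappa+1)$. This is the claimed bound on $A$.

Consequently, for every cover $S$ of $x$,
$$\|x\|\le\|x\|_S\le\frac{\gamma^2}{1-\gamma\kappa}\|x\|.$$
By Eq. (3), the last factor is at most $\sqrt2$. Finally, apply Eq. (7) with a common cover of $x$, $y$, $x+y$ and $x-y$. Together with Eq. (3), this gives Eq. (1) with $\delta/2$. ∎

## D Embedding Expanders

- In Section D.1, we assemble a single uniformly convex space.
- In Section D.2, we derive the consequences for expanders.

### D.1 The Space

**Theorem D.1 (Main result, a formal version of Theorem 4.1).** For every $\delta\in(0,1)$, there are a constant $C\ge1$ and a separable uniformly convex Banach space $X$ satisfying Eq. (1) with the following property. Let $D\ge3$ and $R\ge2$ be integers. Let $G=(V,E)$ be a finite connected graph with maximum degree at most $D$ and girth at least $R^C\ln D$. Then there is $f:V\to X$ such that:

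1. For all $u,v\in V$,
$$\tfrac1{40}\sqrt{\min\{\mathrm{dist}(u,v),R\}}\le\|f(u)-f(v)\|\le\mathrm{dist}(u,v).$$
2. For all $u\in V$, $\|f(u)\|\ge\sqrt R/40$.
3. For all $U\subset V$, $\|\sum_{u\in U}f(u)\|\le\Lambda|U|^{2/3}$, where $\Lambda$ depends only on $\delta$, $D$ and $R$.

*Proof.* Take $C$ from Section C. There are countably many admissible triples $(G,D,R)$ up to isomorphism. Let $(X,\|\cdot\|_0)$ be the $\ell_2$-sum of the corresponding spaces from Lemma C.5.

Eq. (1) with $\delta/2$ passes to $\ell_2$-sums. For unit vectors, it gives $\min(\|x+y\|_0,\|x-y\|_0)\le\sqrt3$. By Fact A.2, $X$ has an equivalent uniformly convex norm $|\cdot|$. For small $\epsilon>0$, set
$$\|x\|^2=\|x\|_0^2+\epsilon|x|^2.$$
This norm satisfies Eq. (1), and $\|x\|_0\le\|x\|\le1.2\|x\|_0$.

It is also uniformly convex. Indeed, $2\|x\|^2+2\|y\|^2-\|x+y\|^2$ is at least $\epsilon$ times the same expression for $|\cdot|$. If the latter tends to zero along bounded sequences, then $|x-y|\to0$.

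Define $f(u)=e_u/4$ in the summand of $(G,D,R)$. The set $\{u,v\}$ covers $e_u-e_v$, and $\{u\}$ covers $e_u$. For an edge, Lemmas C.1 and C.5 give
$$\|f(u)-f(v)\|\le\frac{1.2}4\sqrt{2^{2/p}+8}\le\frac{1.2\sqrt{11}}4<1.$$
This proves the upper bound in Part 1. The same two lemmas give the lower bounds in Parts 1 and 2, since $4\cdot\sqrt2\cdot\sqrt{50}=40$. Part 3 holds with $\Lambda=1+B$, because $\|x\|_0\le(1+B)\|x\|_p$ on this summand and $p\ge3/2$. ∎

### D.2 Consequences

**Corollary D.2.** Let $X$ and $C$ be as in Theorem D.1. Let $G_n=(V_n,E_n)$ be finite connected graphs of bounded degree with $|V_n|\to\infty$.

1. If their girth tends to infinity, they embed coarsely into $X$.
2. If their girth is $\Omega(\log|V_n|)$, there are subspaces $X_n\subset X$ of dimension at most $|V_n|$ with $\Gamma(G_n,X_n)=\Omega((\log|V_n|)^{1/(2C)})$.
3. If $G_n$ has $o(|V_n|)$ cycles of each fixed length, then $\Gamma(G_n,X)\to\infty$.

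*Proof.* **Part 1.** Choose admissible values $R_n\to\infty$ and apply Theorem D.1. For the finitely many graphs with no admissible value, use a constant map and put $R_n=0$. Take
$$\alpha(t)=\tfrac1{40}\inf\Big\{\sqrt{\min\{t,R_n\}}:\ \mathrm{diam}(G_n)\ge t\Big\}.$$
This tends to infinity, because only finitely many $R_n$ lie below any given bound.

**Part 2.** Take $R_n=\Theta((\log|V_n|)^{1/C})$ with a sufficiently small constant. Since the degree is bounded, a $1-o(1)$ fraction of pairs are at distance at least $R_n$. Their images are at distance at least $\sqrt{R_n}/40$, while edges have length at most one. Let $X_n$ be the span of the image.

**Part 3.** Fix $R$. While a cycle shorter than $R^C\ln D$ remains, delete one of its edges. This preserves connectivity and removes $o(|V_n|)$ edges. Apply Theorem D.1 to the remaining graph. By Part 3 of that theorem, each deleted edge has length at most $2\Lambda$. The mean squared length over $E_n$ is therefore at most $1+o(1)$. The mean squared distance over all pairs is at least $(1-o(1))R/1600$. Since $R$ is arbitrary, the claim follows. ∎

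Parts 1 and 2 apply to the expanders of Fact A.3. Part 3 applies to every growing sequence of Ramanujan graphs of fixed degree, since these have $o(|V_n|)$ cycles of each length [AGV16]. It also applies, in probability, to random regular graphs of fixed degree at least three, whose expected number of cycles of each length is bounded.

## E Hashing for Maximum Inner Product Search

- In Section E.1, we characterize the hashable spaces.
- In Section E.2, we show that our space is not among them.

### E.1 Characterization

**Theorem E.1.** A Banach space $X$ is $(c,\tau)$-hashable for all $c,\tau\in(0,1)$ if and only if it is uniformly curved.

*Proof.* Given finitely many $q_i\in B_{X^*}$ and $y_j\in B_X$, write $H_{ij}=\langle q_i,y_j\rangle$.

**Part 1: uniformly curved implies hashable.** Put $\epsilon=(1-c)\tau/3$, and choose $k$ with $2\Delta_X(2/k)\le\epsilon$. We claim that there are random sign vectors $a,b$ such that
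$$|k\,\mathbb E[a_ib_j]-H_{ij}|\le\epsilon\quad\text{for all }i,j.$$
Otherwise, separation gives a matrix $W$ with $\sum_{i,j}|W_{ij}|=1$ and
$$\langle W,H\rangle>\epsilon+k\|W\|_{\infty\to1}.$$
In particular, $\|W\|_{\infty\to1}<1/k$.

Take $\mu',\nu'$ from Fact A.4. Add to them the row sums and column sums of $|W|$, obtaining $\mu,\nu$ of total mass two each. Discard indices of weight zero and set $T_{ij}=W_{ij}/\sqrt{\mu_i\nu_j}$. Then $\|T\|\le2/k$, and $\||T|\|\le1$ by Cauchy–Schwarz. Hence
$$\langle W,H\rangle=\sum_{i,j}T_{ij}\langle\sqrt{\mu_i}\,q_i,\sqrt{\nu_j}\,y_j\rangle\le2\Delta_X(2/k)\le\epsilon,$$
a contradiction.

Use $a_i$ and $b_j$ as hash values. They satisfy Definition 3.1 with
$$p_1=\frac12+\frac{\tau-\epsilon}{2k}>p_2=\frac12+\frac{c\tau+\epsilon}{2k}.$$

**Part 2: hashable implies uniformly curved.** Let $\gamma_2(E)$ be the infimum of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over Hilbert space factorizations $E_{ij}=\langle u_i,v_j\rangle$. This is a norm, and it is submultiplicative under entrywise products. A matrix of collision probabilities has $\gamma_2\le1$.

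Fix an integer $k\ge2$. For $1\le l<k$, take the collision matrix for the thresholds $l/k$ and $(l-1/2)/k$. Apply entrywise a polynomial from $[0,1]$ to $[0,1]$ that is at most $1/k$ on $[0,p_2]$ and at least $1-1/k$ on $[p_1,1]$. Call the result $E_l$. Then $k^{-1}\sum_lE_l$ approximates $\max\{H,0\}$ entrywise within $3/k$.

Repeat this with the vectors $-y_j$ and subtract. We obtain a matrix $E$ within $6/k$ of $H$ entrywise, with $\gamma_2(E)\le C_k$. The constant $C_k$ does not depend on the chosen vectors. For Euclidean unit vectors $a,b$,
$$\sum_{i,j}T_{ij}a_ib_jH_{ij}\le C_k\|T\|+\frac6k\||T|\|.$$
Taking the supremum gives $\Delta_X(\epsilon)\le C_k\epsilon+6/k$. Let $\epsilon\to0$ and then $k\to\infty$. ∎

### E.2 A Uniformly Convex Space without Hashing

**Theorem E.2.** Let $X$ be the space of Theorem D.1, and let $c,\tau,\epsilon\in(0,1)$. There are a finite set $V$, unit vectors $y_v\in X$, unit functionals $q_u\in X^*$, and a distribution $\nu$ on $V^2$ such that:

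1. $\langle q_u,y_v\rangle\ge\tau$ on the support of $\nu$.
2. $\langle q_u,y_v\rangle\le c\tau$ for all but an $\epsilon$ fraction of $V^2$.
3. For all $h,g:V\to\mathbb N$,
$$\Pr_{(u,v)\sim\nu}[h(u)=g(v)]\le\Pr_{(u,v)\text{ uniform}}[h(u)=g(v)]+\epsilon.$$

Consequently, $X$ is not $(c,\tau)$-hashable and is not uniformly curved.

*Proof.* Choose $t$ with $(3/4)^t\le\epsilon$, and then $R$ with $80t/\sqrt R\le1-\tau$. Take a sufficiently large graph from Fact A.3, with $n$ vertices, and take $f$ from Theorem D.1. Put $y_v=f(v)/\|f(v)\|$, and choose a unit functional $q_u$ with $\langle q_u,y_u\rangle=1$. Let $\nu$ be the law of the endpoints of a stationary random walk of length $t$.

**Part 1.** If $\mathrm{dist}(u,v)\le t$, then
$$\|y_u-y_v\|\le\frac{2\|f(u)-f(v)\|}{\|f(u)\|}\le\frac{80t}{\sqrt R}\le1-\tau .$$
Hence $\langle q_u,y_v\rangle\ge\tau$.

**Part 2.** Fix $u$, and let $U=\{v:\langle q_u,y_v\rangle>c\tau\}$. Parts 2 and 3 of Theorem D.1 give
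$$|U|\cdot\frac{c\tau\sqrt R}{40}\le\Big\|\sum_{v\in U}f(v)\Big\|\le\Lambda|U|^{2/3}.$$
So $|U|$ is bounded independently of $n$, and it is at most $\epsilon n$ for large $n$.

**Part 3.** Let $W$ be the random walk matrix and $J$ the projection onto constant functions. The difference of the two collision probabilities is
$$\frac1n\sum_i\mathbf 1_{h=i}^\top(W^t-J)\mathbf 1_{g=i}\le\frac{(3/4)^t}n\sum_i\sqrt{|h^{-1}(i)|\,|g^{-1}(i)|}\le\epsilon,$$
where the first step uses Fact A.3 and the second uses Cauchy–Schwarz.

A family as in Definition 3.1 would thus satisfy $p_1\le p_2+2\epsilon$ for every $\epsilon>0$, which is impossible. By Theorem E.1, $X$ is not uniformly curved. ∎
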